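\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the limit theorem for the stationary search cost driven by a subordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ items are kept in a heap under the Move-to-Front rule, and that their request probabilities are the normalized increments, over a grid of vanishing mesh, of a driftless subordinator with infinite activity. Kume, Leisen and Lijoi found the limiting Laplace transform of the stationary search cost and, for the uniform grid and under an integrability condition, the limits of its moments. We give a short probabilistic proof of their theorem. All the search costs are built from one sequence of requests, in such a way that they never exceed their limit and eventually equal it. The law of the limit is then read off a planar Poisson process. The argument shows that the moment formula holds in $[0,\infty]$ without the integrability condition. As an illustration, we recover the known formulas for the generalized gamma process and for the two--parameter Poisson--Dirichlet process with positive parameters.

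\medskip
\noindent\textbf{Keywords:} Coupling, Heaps, Move-to-front rule, Poisson process, Search cost distribution, Subordinator.
\end{abstract}

\section{Introduction}

Under the Move-to-Front (MtF) rule, the items of a heap are requested independently with fixed probabilities, and each requested item is put back on top. The number of items lying above the requested one is the search cost, and its equilibrium distribution measures how well the heap organizes itself. \cite{donnelly} relates the equilibrium order to size--biased permutations, and \cite{fh} study the search cost by embedding the requests in a Poisson process. \cite{kingman} took the request probabilities to be normalized increments of a gamma or a stable subordinator, and computed the limit of the mean cost as the number of items grows. General subordinators were considered by \cite{lp}, and higher moments in the stable case by \cite{llp}. For independent random weights, \cite{bp} expressed the Laplace transform of the cost as a double integral. Building on the last two papers, \cite{kll} showed that, for a driftless subordinator with infinite activity and a uniform grid, the limit law is a Poisson mixture determined by the Laplace exponent. They also obtained the limits of the moments under an integrability condition.

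This note gives a simpler proof of that theorem. The only earlier proof we know of is the one in \cite{kll}, which starts from exact formulas for $n$ items and analyses them as $n\to\infty$. We will need no formula for $n$ items and no integral estimate. Instead, we let the requests be made to the individual jumps of the subordinator, and regard an item as a group of neighbouring jumps. Grouping can only lower the search cost, and it has no effect once the groups are small enough. This settles the convergence of the law and of all the moments at once. To find the limit, we record the first two request times of every jump. These pairs form a Poisson process, and the cost is the number of its points in a strip determined by the leftmost point. The same proof covers infinite moments and non--uniform grids.

Several of the ingredients are borrowed. The description of the cost as the number of distinct items between two requests for the same item is the stack distance of \cite{mattson}; for its species sampling version see Proposition~3.1 in \cite{py17}. Requests in Poisson time are used by \cite{fh}. Attaching exponential clocks to the jumps of a subordinator goes back to \cite{mccloskey} and \cite{ppy}; see also \cite{gnedin}, and \cite{pt} for related computations of ranks by counting Poisson points. The mixed Poisson form of the limit was noticed by \cite{kll} on inspection of the Laplace transform. What we add is the comparison between grouped and ungrouped requests, and the derivation of the mixture from the first two request times.

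\subsubsection*{Outline of the paper}

Section 2 fixes the notation and recalls the theorem of \cite{kll}. Section 3 contains the new proof. Section 4 uses it to evaluate the moments for the generalized gamma and two--parameter Poisson--Dirichlet processes.

\section{The search cost at equilibrium}

Let items $1,\dots,n$ have positive request probabilities $p_1,\dots,p_n$. At equilibrium, the order of the heap from top to bottom is $(\sigma_1,\dots,\sigma_n)$ with probability
\begin{equation}\label{eq:stat}
\prod_{i=1}^n \frac{p_{\sigma_i}}{1-p_{\sigma_1}-\cdots-p_{\sigma_{i-1}}}.
\end{equation}
The \textit{stationary search cost} $S_n$ is the number of items above an item drawn from $(p_1,\dots,p_n)$ independently of this order. When the $p_i$'s are random, this description holds conditionally on them.

For a sequence $v=(v_0,v_1,\dots)$ in which $v_0$ occurs again, put
\[
N(v)=\min\{m\ge1:\ v_m=v_0\},\qquad C(v)=\#\{v_m:\ 0<m<N(v)\}.
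\]
Thus $C(v)$ counts the distinct values seen before the first value recurs. If $R=(R_0,R_1,\dots)$ are independent draws from $(p_1,\dots,p_n)$, then
\begin{equation}\label{eq:stack}
C(R)\ \text{ has the same law as }\ S_n.
\end{equation}
Indeed, list the items in order of first appearance in $R_1,R_2,\dots$. Each new item is drawn from those not yet listed with probability proportional to $p_i$, so the list has law \eqref{eq:stat}. It is independent of $R_0$, and exactly $C(R)$ items precede $R_0$ in it.

As in \cite{kll}, let $\xi=\{\xi_t:\ t\in[0,1]\}$ be a subordinator without drift, whose L\'evy measure $\nu$ on $(0,\infty)$ has infinite total mass. Its Laplace exponent is
\[
\psi(s)=-\log\E[\edr^{-s\xi_1}]=\int_0^\infty(1-\edr^{-sw})\,\nu(\ddr w),\qquad s\ge0.
\]
For each $n$, fix a grid $0=t_{0,n}<\cdots<t_{n,n}=1$ and set
\begin{equation}\label{eq:weights}
p_i=\frac{\xi_{t_{i,n}}-\xi_{t_{i-1,n}}}{\xi_1},\qquad i=1,\dots,n.
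\end{equation}
For $x,y>0$ and integers $l\ge1$, write
\begin{gather*}
\lambda(x,y)=\psi(x+y)-\psi(x),\qquad f(x,y)=-\psi''(x+y)\,\edr^{-\psi(x)},\\
\Psi(l)=\int_0^\infty\!\!\int_0^\infty \lambda(x,y)^l f(x,y)\,\ddr x\,\ddr y,
\end{gather*}
and let $a_l^{(k)}$ denote the Stirling numbers of the second kind. The result we are going to prove again involves the further integrals
\[
I_n(l)=\int_0^\infty\!\!\int_0^\infty \edr^{-\frac{n-2}{n}\psi(x)-\frac2n\psi(x+t)}\,[\psi'(x+t)]^2\,\lambda(x,t)^{l-1}\,\ddr t\,\ddr x .
\]

\begin{thm}[\citealp{kll}, Theorem 3]\label{thm:kll}
Let the request probabilities be given by \eqref{eq:weights} with $t_{i,n}=i/n$. Then, for every $s\ge0$,
\begin{equation}\label{eq:laplace}
\lim_{n\to\infty}\E[\edr^{-sS_n}]=-\int_0^\infty\!\!\int_0^\infty\psi''(x+y)\,\edr^{-\psi(x+y)}\,\edr^{-\edr^{-s}[\psi(x)-\psi(x+y)]}\,\ddr x\,\ddr y.
\end{equation}
If $k$ is a positive integer and $\sup_n I_n(l)<\infty$ for $l=1,\dots,k$, then
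\begin{equation}\label{eq:moments}
\lim_{n\to\infty}\E[S_n^k]=\sum_{l=1}^k a_l^{(k)}\,\Psi(l).
\end{equation}
\end{thm}

Our proof relies on \eqref{eq:stack} and on four textbook facts about Poisson processes; see \cite{kingman93} and \cite{last}.
\begin{itemize}
\item[(i)] \textit{Jumps.} One has $\xi_t=\sum_{j:\,U_j\le t}J_j$, where the points $(U_j,J_j)$ form a Poisson process on $(0,1]\times(0,\infty)$ with intensity $\ddr u\,\nu(\ddr w)$. Almost surely the $U_j$'s are distinct and $0<\xi_1<\infty$.
\item[(ii)] \textit{Superposition.} Independent Poisson processes on $(0,\infty)$ with rates $r_j$, where $0<r=\sum_j r_j<\infty$, merge into a Poisson process of rate $r$. Its successive points come from process $j$ with probability $r_j/r$, independently of one another.
\item[(iii)] \textit{Marking.} If the points $z$ of a Poisson process with intensity $\mu$ receive conditionally independent marks with laws $K(z,\cdot)$, the marks form a Poisson process with intensity $\int K(z,\cdot)\,\mu(\ddr z)$.
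\item[(iv)] \textit{Mecke's formula.} If $\Pi$ is a Poisson process with diffuse $\sigma$--finite intensity $\mu$ and $h\ge0$ is measurable, then $\E\sum_{z\in\Pi}h(z,\Pi\setminus\{z\})=\int\E[h(z,\Pi)]\,\mu(\ddr z)$.
\end{itemize}

\section{The limiting search cost for a subordinator}

The following statement contains Theorem~\ref{thm:kll}.

\begin{thm}\label{thm:main}
Let $\xi$ be a driftless subordinator with infinite L\'evy measure, and let the request probabilities be given by \eqref{eq:weights} with $\max_i(t_{i,n}-t_{i-1,n})\to0$. The costs $S_1,S_2,\dots$ can be realized together with a finite random variable $S$ so that, almost surely,
\begin{equation}\label{eq:coupling}
S_n\le S\ \text{ for all } n,\qquad S_n=S\ \text{ for all large } n.
\end{equation}
The law of $S$ is
\begin{equation}\label{eq:law}
\P[S=m]=\int_0^\infty\!\!\int_0^\infty \edr^{-\lambda(x,y)}\frac{\lambda(x,y)^m}{m!}\,f(x,y)\,\ddr x\,\ddr y,\qquad m=0,1,\dots
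\end{equation}
Consequently \eqref{eq:laplace} holds for every $s\ge0$, and \eqref{eq:moments} holds in $[0,\infty]$ for every positive integer $k$.
\end{thm}

\begin{proof}
\textit{The coupling.} Given $\xi$, let each location $U_j$ be requested at the times of a Poisson process of rate $J_j$, independently over $j$. By (ii), the successively requested locations $V=(V_0,V_1,\dots)$ are, given $\xi$, independent and equal to $U_j$ with probability $J_j/\xi_1$. In particular $V_0$ recurs. Let $V^{(n)}$ be obtained from $V$ by replacing each location with the index $i$ of the cell $(t_{i-1,n},t_{i,n}]$ containing it. Given $\xi$, its terms are independent draws from \eqref{eq:weights}. By \eqref{eq:stack} we may therefore take
\[
S_n=C(V^{(n)}),\qquad S=C(V).
\]
Replacing locations by cells can neither delay the recurrence of the first value nor increase the number of distinct values, so $S_n\le S$. For large $n$ the finitely many distinct locations among $V_0,\dots,V_{N(V)}$ lie in distinct cells, and then $S_n=S$. This is \eqref{eq:coupling}.

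\medskip\noindent
\textit{The law of $S$.} Let $A_j<B_j$ be the first two times at which $U_j$ is requested. Given $J_j=w$, this pair has density $w^2\edr^{-wb}$ on $\{0<a<b\}$. By (iii), the points $(A_j,B_j)$ form a Poisson process $\Pi$ on that set, with intensity
\[
\int_0^\infty w^2\edr^{-wb}\,\nu(\ddr w)\;\ddr a\,\ddr b=-\psi''(b)\,\ddr a\,\ddr b,
\]
and the strip $\{a\le x\}$ has mass $\int_0^\infty(1-\edr^{-wx})\,\nu(\ddr w)=\psi(x)$.

The leftmost point of $\Pi$, say $(X,X+Y)$, belongs to $V_0$. As nothing is requested before time $X$, the locations counted by $S$ are those whose \emph{first} request falls in $(X,X+Y)$. Hence $S=m$ if and only if $\Pi$ has a point $(x,x+y)$, necessarily unique, such that the rest of $\Pi$ has no point in $\{a\le x\}$ and $m$ points in $\{x<a<x+y\}$. These two strips are disjoint and have masses $\psi(x)$ and $\lambda(x,y)$. By (iv),
\[
\P[S=m]=\int_0^\infty\!\!\int_0^\infty \edr^{-\psi(x)}\cdot\edr^{-\lambda(x,y)}\frac{\lambda(x,y)^m}{m!}\cdot[-\psi''(x+y)]\,\ddr x\,\ddr y,
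\]
which is \eqref{eq:law}.

\medskip\noindent
\textit{The limits.} By \eqref{eq:coupling} and bounded convergence, $\E[\edr^{-sS_n}]\to\E[\edr^{-sS}]$. By \eqref{eq:coupling} and Fatou's lemma,
\[
\E[S^k]\le\liminf_n\E[S_n^k]\le\limsup_n\E[S_n^k]\le\E[S^k].
\]
A Poisson variable of mean $\lambda$ has Laplace transform $\edr^{-\lambda(1-\edr^{-s})}$ and $k$-th moment $\sum_{l=1}^k a_l^{(k)}\lambda^l$. Integrating these against $f$, as \eqref{eq:law} and Tonelli's theorem allow, gives \eqref{eq:laplace} and \eqref{eq:moments}.
\end{proof}

\begin{rem}
The condition in Theorem~\ref{thm:kll} says exactly that the limit in \eqref{eq:moments} is finite. To see this, insert $\lambda(x,y)^l=l\int_0^y\psi'(x+t)\lambda(x,t)^{l-1}\ddr t$ in the definition of $\Psi(l)$ and integrate first over $y$. Since $\psi'(\infty)=0$, we get
\[
\Psi(l)=l\int_0^\infty\!\!\int_0^\infty\edr^{-\psi(x)}\,[\psi'(x+t)]^2\,\lambda(x,t)^{l-1}\,\ddr t\,\ddr x .
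\]
The integrand of $I_n(l)$ is this integrand times $\edr^{-2\lambda(x,t)/n}$. By monotone convergence, $\sup_n I_n(l)=\Psi(l)/l$.
\end{rem}

\begin{rem}
Infinite activity serves only to make the weights positive. If $\nu$ is finite, \eqref{eq:weights} is undefined on the event $\{\xi_1=0\}$, which has positive probability. On $\{\xi_1>0\}$ the items of weight zero are never requested and lie at the bottom of the heap. The proof then applies unchanged, with all probabilities and expectations restricted to $\{\xi_1>0\}$.
\end{rem}

\section{Generalized gamma and two--parameter Poisson--Dirichlet weights}

For $\gamma\in(0,1)$, $u\ge0$ and $z>0$, the generalized gamma subordinator has Laplace exponent
\begin{equation}\label{eq:gg}
\psi(s)=z\,[(u+s)^\gamma-u^\gamma].
\end{equation}
The normalization in \cite{kll} corresponds to $z=1/\gamma$. Now take $u=1$ and replace $z$ by a Gamma variable $Z$ with shape $\theta/\gamma$ and unit scale, where $\theta>0$. The ranked normalized jumps then have the Poisson--Dirichlet law with parameters $(\gamma,\theta)$, by Proposition~21 in \cite{pityor}. The formulas below are those of Theorem~4 in \cite{kll}. We write $(a)_l=a(a+1)\cdots(a+l-1)$.

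\begin{thm}
Let the mesh of the grids tend to zero and let $k$ be a positive integer. In both models $\E[S_n^k]\to\infty$ if $\gamma\ge1/(k+1)$. If $\gamma<1/(k+1)$, then
\[
\lim_{n\to\infty}\E[S_n^k]=\sum_{l=1}^k a_l^{(k)}\,\frac{(l!)^2}{(1/\gamma-l-1)_l}\sum_{m=0}^l\frac{(zu^\gamma)^m}{m!}
\]
in the generalized gamma model \eqref{eq:gg}, and
\[
\lim_{n\to\infty}\E[S_n^k]=\sum_{l=1}^k a_l^{(k)}\,\frac{l!\,(\theta/\gamma+1)_l}{(1/\gamma-l-1)_l}
\]
in the Poisson--Dirichlet model with $\gamma\in(0,1)$ and $\theta>0$.
\end{thm}

\begin{proof}
Summing \eqref{eq:law} over $m$ shows that $f$ is a probability density. If $(X,Y)$ has this density, then $\Psi(l)=\E[\lambda(X,Y)^l]$. Integrating over $y$, we see that $X$ has density $\psi'(x)\edr^{-\psi(x)}$, so that $W=\psi(X)$ is standard exponential, and that
\begin{equation}\label{eq:cond}
\P[Y>y\mid X=x]=\frac{\psi'(x+y)}{\psi'(x)}.
\end{equation}
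Put $c=zu^\gamma$ and $\beta=1/\gamma-1$. Under \eqref{eq:gg}, $\psi'$ is proportional to $(c+\psi)^{-\beta}$, so \eqref{eq:cond} equals $[1+\lambda(x,y)/(c+\psi(x))]^{-\beta}$. Since $\lambda(x,\cdot)$ is an increasing bijection of $(0,\infty)$, it follows that
\[
\lambda(X,Y)=(c+W)\,T,\qquad \P[T>t]=(1+t)^{-\beta},
\]
with $T$ independent of $W$. Now $\E[(c+W)^l]=l!\sum_{m=0}^l c^m/m!$. Moreover, $\E[T^l]$ equals $l!/(\beta-l)_l$ if $l<\beta$ and is infinite otherwise. The generalized gamma case thus follows from Theorem~\ref{thm:main}.

In the Poisson--Dirichlet case, carry out the construction of Theorem~\ref{thm:main} given $Z$. Then \eqref{eq:coupling} holds almost surely, and $\E[S_n^k]\to\E[S^k]$ as before. Here $c=Z$, and $Z+W$ is Gamma with shape $\theta/\gamma+1$. Its $l$-th moment is $(\theta/\gamma+1)_l$, which gives the result.
\end{proof}

\begin{rem}
The choice $u=0$ gives the stable case of \cite{llp}. For the gamma subordinator, with $\psi(s)=\theta\log(1+s)$, the right--hand side of \eqref{eq:cond} is $\edr^{-\lambda(x,y)/\theta}$. Hence $\lambda(X,Y)$ is exponential with mean $\theta$ and $\Psi(l)=l!\,\theta^l$. The limit $S$ is then geometric with mean $\theta$, in agreement with the mean found by \cite{kingman}.
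\end{rem}

\end{document}
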